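# NEWTON'S METHOD FOR A QUADRATIC MATRIX EQUATION: ERROR BOUNDS UNIFORM IN THE COEFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton sequence $\{X_k\}$, started at zero, for the $n\times n$ equation $AX^2+BX+C=0$. We assume that $A,C\ge0$, that $-B$ is a nonsingular M-matrix, and that $(\xi^2A+\xi B+C)v\le0$ for some $\xi>0$ and $v>0$. Irreducibility is not needed. We prove error bounds whose only unspecified constant is a delay of $c_n$ steps, depending on $n$ alone. Let $S$ be the minimal nonnegative solvent. If $AS+B$ is nonsingular, $R=-(AS+B)^{-1}A$ and $\gamma=\rho(R)\rho(S)$, then $S-X_{k+c_n}\le2\gamma^{2^k}S$ elementwise and $\operatorname{tr}(R(S-X_{k+c_n}))\le2^{-k}$, whether or not the Fréchet derivative at $S$ is singular. We also bound the Newton error elementwise in terms of the error of logarithmic reduction. The constant $c_n$ is not explicit, and it must be at least $n-1$.

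*2010 Mathematics Subject Classification.* 65H10, 15A24.

*Key words and phrases.* quadratic matrix equation, minimal nonnegative solvent, M-matrix, Newton's method, logarithmic reduction, convergence rate.

## 1. Introduction

This paper concerns the equation

$$Q(X)=AX^2+BX+C=0\tag{1.1}$$

with real $n\times n$ coefficients of the following kind. Inequalities and suprema of matrices are elementwise, and $\rho$ denotes the spectral radius.

**Assumption 1.1.**

I) $A$ and $C$ are nonnegative, and $-B$ is a nonsingular M-matrix.

II) There are a number $\xi>0$ and a vector $v>0$ such that $(\xi^2A+\xi B+C)v\le0$.

Under this assumption (1.1) has a minimal nonnegative solvent $S$. The Fréchet derivative is $Q'_X(H)=AHX+(AX+B)H$, and its matrix is $\mathcal D_X=X^T\otimes A+I\otimes(AX+B)$.

**Definition 1.2.** The *Newton sequence* is given by $X_0=0$ and $X_{k+1}=X_k+H_k$, where $H_k$ is the minimal nonnegative solution of $Q'_{X_k}(H)=-Q(X_k)$. This is the usual Newton step whenever $\mathcal D_{X_k}$ is nonsingular. The *truncation sequence* is given by $G_0=0$, with $G_{h+1}$ the minimal nonnegative solution of $(AG_h+B)G+C=0$.

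The main application is a quasi-birth-and-death (QBD) process with transition blocks $A_{-1},A_0,A_1$ and with $I-A_0$ nonsingular. There $A=A_1$, $B=A_0-I$, $C=A_{-1}$, and II) holds with $\xi=1$ and the all-ones vector $v=\mathbf 1$. The matrix $S$ contains the probabilities of first passage from level 1 to level 0, and $G_h$ is the contribution of the paths that do not rise above level $h$. Logarithmic reduction computes $G_1,G_3,G_7,\dots$; see [2, 10].

Latouche [9] proved monotone and quadratic convergence of Newton's method for positive recurrent chains. Seo, Seo and Kim [13] assume that $A$ is irreducible and that $Q(Y)\le0$ for some positive matrix $Y$. The Perron root and vector of $Y$ then give II). They show that the convergence is quadratic if $\mathcal D_S$ is nonsingular [13, Theorem 3.6]. If $\mathcal D_S$ is singular and $B,C$ are also irreducible, it is quadratic or has rate $1/2$ [13, Theorem 4.6]. Matrix polynomials of higher degree are treated in [12].

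These statements are asymptotic. Both their constants and the step at which the rate sets in depend on the coefficients. Global estimates are known for strongly connected monotone polynomial systems [5] and for a decomposed Newton method for QBD processes [6, 14]. They depend on the smallest coefficient or on the encoding length of the data. For logarithmic reduction, the rate is governed by $\gamma=\rho(R)\rho(S)$, where $R=-(AS+B)^{-1}A$; see [2], and [8] for the null recurrent case. Poloni [11, Section 9] observed that the two methods look alike, but found no explicit relation between them.

Our purpose is to prove both convergence rates uniformly in the coefficients, and to compare the two methods. Theorem 4.5 gives an integer $c_n$, depending only on $n$, such that under Assumption 1.1

$$S-X_{k+m+c_n}\le(S-G_{2^k})+2^{-2^m}(S-X_k)\qquad(k,m\ge0).$$

If $AS+B$ is nonsingular, as it always is in the setting of [13], then also

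$$\operatorname{tr}\big(R(S-X_{k+c_n})\big)\le2^{-k},\qquad S-X_{k+c_n}\le2\gamma^{2^k}S\qquad(k\ge0).$$

These two bounds are uniform versions of the rate $1/2$ and of quadratic convergence. They involve no condition number and no lower bound on the entries of the data. The number $c_n$ comes from compactness arguments, and we do not obtain an explicit value. Arithmetic is exact throughout.

## 2. Powers of nonnegative matrices

The letter $c$ denotes positive constants that depend only on $n$ and may change from line to line. The norm $\|\cdot\|$ is the maximum row sum norm. We put $d=n!$ and write $\mathcal P$ for the set of positive $n\times n$ matrices $M$ with $\rho(M)\le1$.

We use two standard facts. First, if $M$ is a nonsingular M-matrix and $N\ge0$, then $M-N$ is a nonsingular M-matrix if and only if $\rho(M^{-1}N)<1$ [1]. Second, if an operator $\mathcal T$ on a normed space of dimension $D\le n^2$ satisfies $\|\mathcal T\|\le c$, then the Cayley–Hamilton theorem gives

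$$\|\mathcal T^D\|\le c\rho(\mathcal T),\qquad\text{and}\qquad\|(I-\mathcal T)^{-1}\|\le c\ \text{ if }\rho(\mathcal T)\le\tfrac12.\tag{2.1}$$

**Theorem 2.1.** [7], [1, Chapter 3] *A nonnegative idempotent matrix of rank $r$ can be written as $UV$ with $U,V\ge0$ and $VU=I_r$.*

**Theorem 2.2.** [3, Chapter 2] *A function defined by a first-order formula in polynomial inequalities over $\mathbb R$ is semialgebraic. If a semialgebraic function $\omega(x)$ tends to $0$ as $x\downarrow0$, then $\omega(x)=O(x^\theta)$ for some $\theta>0$.*

The next lemma is a matrix form of a power sum estimate of Turán's type [15].

**Lemma 2.3.** *If $M\in\mathcal P$ and $t\ge h\ge2n$ are integers, then*

$$M^t\le c\Big(\frac th\Big)^n\frac1h\sum_{j=0}^{h-1}M^j.$$

*Proof.* Take an integer $a\in[h/(2n),h/n]$ and put $q=\lfloor t/a\rfloor$, so that $n\le q\le2nt/h$. Reduce $x^q$ modulo the characteristic polynomial of $M^a$. A divided difference of $x^q$ of order $j$ at points of the unit disc has modulus at most $\binom qj$. Hence the coefficients of the remainder are bounded by $cq^{n-1}$, and

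$$M^t\le cq^{n-1}\sum_{j=0}^{n-1}M^{t-(q-j)a}.$$

All exponents on the right lie in $[0,h)$. Average this inequality over the values of $a$, of which there are at least $h/(4n)$. Each exponent occurs at most $2nt/h$ times, because the exponent and the positive integer $q-j$ determine $a$ and $j$. □

**Definition 2.4.** For $M\in\mathcal P$ and $\lambda>0$, put

$$M^{[\lambda]}=\sup_{t=0,1,\dots}(1+\lambda)^{-t}M^t,\qquad M^{\langle\lambda\rangle}=\sup_{\mu\ge\lambda}\mu\big((1+\mu)I-M\big)^{-1}.$$

**Lemma 2.5.** *Let $M\in\mathcal P$ and $\lambda>0$.*

1) $M^{[\lambda]}M^{[\lambda]}\le nM^{[\lambda]}$.
2) $M^t\le c(1+\lambda)^{2n}(1+\lambda t)^nM^{[\lambda]}$ *for all $t\ge0$.*
3) *If $\lambda\le1$, then $c^{-1}M^{[\lambda]}\le M^{\langle\lambda\rangle}\le cM^{[\lambda]}$.*

*Proof.* Part 1) follows from $(M^t)_{il}(M^s)_{lj}\le(M^{t+s})_{ij}$.

Put $h=\max\{2n,\min\{t,\lfloor2n/\lambda\rfloor\}\}$. Then

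$$M^t\le c(1+\lambda t)^nh^{-1}\sum_{j<h}M^j.\tag{2.2}$$

This is trivial for $t<2n$ and follows from Lemma 2.3 otherwise. Since $(1+\lambda)^h\le c(1+\lambda)^{2n}$, part 2) follows.

For 3), use $\mu((1+\mu)I-M)^{-1}=\sum_t\mu(1+\mu)^{-t-1}M^t$. Inserting 2) gives the upper bound. The choice $\mu=2n/h\in[\lambda,1]$ gives $h^{-1}\sum_{j<h}M^j\le cM^{\langle\lambda\rangle}$. The lower bound then follows from (2.2) and $(1+\lambda t)^n\le c(1+\lambda)^t$. □

We also need a weak form of the classical restrictions on eigenvalues of stochastic matrices, which go back to [4].

**Lemma 2.6.** *Every eigenvalue $\mu$ of $M\in\mathcal P$ satisfies $|1-\mu^d|\le c(1-|\mu|)$.*

*Proof.* The matrix $M$ is similar to a substochastic matrix. Eigenvalues of modulus one of substochastic matrices are $d$th roots of unity. By compactness, there is $\eta=\eta(n)\in(0,1)$ such that $|\arg z^d|\le\pi/4$ for every eigenvalue $z$ of a substochastic matrix with $|z|\ge1-\eta$.

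Apply this successively to $z=\mu,\mu^2,\dots$. We get $t|\arg\mu^d|\le\pi/4$ whenever $t(1-|\mu|)\le\eta$. This proves the claim if $1-|\mu|\le\eta$. Otherwise the claim is trivial. □

In the next lemma the index of the sequence is suppressed. The case $r=0$, with empty matrices, is allowed.

**Lemma 2.7.** *Consider a sequence of pairs $(M,\sigma)$ with $M\in\mathcal P$, $0<\sigma\to0$, and $\|M^t\|\le c(1+\sigma t)^n$ for all $t$. Suppose that each eigenvalue $\mu$ is either slow, meaning $1-|\mu|=o(\sigma)$, or fast, meaning $\sigma=o(1-|\mu|)$. Let $\Pi$ be the spectral projection for the slow eigenvalues.*

*Along a subsequence, $M\to M_*$, and there are nonnegative matrices $U,V,P,N$ with $VU=P^d=I_r$ such that the following hold.*

1) *$\Pi\to UV$, $M_*U=UP$ and $VM_*=PV$. Also $M^{dt_0}\to UV$ for some integers $t_0=o(1/\sigma)$.*
2) *$\sigma^{-1}(M^d-I)\Pi\to UNV$. If $\sigma t\to u<\infty$, then $M^{dt}\Pi\to Ue^{uN}V$.*
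3) *$N$ is strictly upper triangular. If $0\le M'\le M$ and $\sigma^{-1}(M^d-M'^d)\to Z$, then $VZU$ is upper triangular.*

*Proof.* Put $T=\lfloor1/\sigma\rfloor$, and pass to a subsequence on which $M$ and $M^{dT}$ converge. By Lemma 2.6, a slow eigenvalue satisfies $\mu^d=1+o(\sigma)$, so $\mu^{dT}\to1$. A fast eigenvalue satisfies $\mu^{dT}\to0$.

Contour integration over $|z-1|=1/2$ shows that $\Pi$ converges to a projection $\Pi_*$. It also shows that the principal logarithm $L$ of $M^{dT}$ on the range of $\Pi$, extended by zero on its kernel, converges to a nilpotent matrix $L_*$. Since $\mu^d=1+o(1/T)$ for slow $\mu$, we have

$$M^d\Pi=e^{L/T}\Pi.\tag{2.3}$$

Choose positive integers $t_1=o(1/\sigma)$ such that $\mu^{t_1}\to0$ for every fast $\mu$, and put $t_0=nt_1$. Applying (2.1) to $M^{dt_1}(I-\Pi)$ gives $M^{dt_0}(I-\Pi)\to0$. Hence $M^{dt_0}\to\Pi_*$, and $\Pi_*\ge0$. Write $\Pi_*=UV$ by Theorem 2.1, and put $P=VM_*U$ and $N=VL_*U$. Then (2.3) gives $P^d=I_r$, 1) and 2).

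Let $M'$ and $Z$ be as in 3). For $\kappa>0$, dominated convergence gives

$$\Gamma:=\sigma\big((1+\kappa\sigma)I-M^d\big)^{-1}=\sigma\sum_t(1+\kappa\sigma)^{-t-1}M^{dt}\longrightarrow U(\kappa I-N)^{-1}V.$$

The same expression formed with $M'$ is nonnegative and equals $\big(I+\Gamma\sigma^{-1}(M^d-M'^d)\big)^{-1}\Gamma$. For large $\kappa$ it tends to $U(\kappa I-N+VZU)^{-1}V$. Therefore $(\kappa I-N+VZU)^{-1}\ge0$ for all large $\kappa$. Expanding in $1/\kappa$, we find

$$0\le(VZU)_{ij}\le N_{ij}\qquad(i\ne j).$$

The choice $M'=M$ shows that $N+aI\ge0$ for large $a$. All eigenvalues of this matrix equal $a$. The Perron root of an irreducible block is simple, so all irreducible diagonal blocks have order one. After reordering the columns of $U$ and the rows of $V$, the matrix $N$ is nonnegative and strictly upper triangular, and 3) follows. □

## 3. Uniform Convergence of Newton's Method

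Let $D=\operatorname{diag}(v)$. Multiply (1.1) by $(-B)^{-1}$ and take $\xi^{-1}D^{-1}XD$ as the new unknown. This preserves Definition 1.2 and the three inequalities announced in Section 1. So we may assume that

$$B=-I,\qquad(A+C)\mathbf 1\le\mathbf 1.\tag{3.1}$$

We write $E_k=S-X_k$. The following lemma is standard; compare [5, 9, 11].

**Lemma 3.1.** *The solvent $S$ exists. The sequences $\{X_k\}$ and $\{G_k\}$ are well defined and increase to $S$. Moreover $G_k\le X_k$ and $Q(X_{k+1})=AH_k^2$.*

*Proof.* The iterates of $Y\mapsto C+AY^2$ from zero are increasing and substochastic, and their limit is $S$.

Suppose $0\le X\le S$ and $Q(X)\ge0$. Then $E=S-X$ satisfies

$$E=Q(X)+A(XE+EX)+AE^2.$$

So the Neumann series for $H=Q(X)+A(XH+HX)$ converges, with $0\le H\le E$ and $Q(X+H)=AH^2$.

Likewise $G_{h+1}=\sum_j(AG_h)^jC\le S$. This sequence increases to a solvent, which must be $S$. Finally, $X_{k+1}\ge C+AX_kX_{k+1}$ gives $X_k\ge G_k$ by induction. □

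We first treat the following case. The restriction is removed in the proof of Theorem 4.5.

**Assumption 3.2.** *$B=-I$, the matrices $A$ and $C$ are positive, and $(A+C)\mathbf 1<\mathbf 1$.*

Then $S>0$ and $S\mathbf 1<\mathbf 1$. Let $u>0$ be a left Perron vector of $A+C$. If $u^TAG_h\le u^TC$, then $u^TA\le u^T(I-AG_h)$, and hence $u^TAG_{h+1}\le u^TC$. In the limit, $u^T(A+AS)<u^T$. Thus $I-AS-A$ is a nonsingular M-matrix, and $\rho(R)<1$. In particular $R,S\in\mathcal P$.

For $0\le X\le S$, put $E=S-X$ and $R_X=(I-AX)^{-1}A$. Then

$$R_X=(I+RE)^{-1}R\le R,\qquad\rho\Big(\sum_{j\ge1}R_X^jE\Big)<1.\tag{3.2}$$

The last inequality comes from the splitting $I-AS-A=(I-AX-A)-AE$.

Suppose also that $Q(X)\ge0$. Let $X'=X+H$ be the Newton step from $X$, and put $E'=S-X'$. From $AH^2=Q(X')=E'-A(S^2-X'^2)$ we obtain

$$E'=RE'X'+RH^2=R_{X'}E'S+R_{X'}H^2.\tag{3.3}$$

From $-Q'_X(E')=AE^2$ we obtain

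$$E'=\sum_{t\ge0}R_X^{t+1}E^2X^t=R_X(E^2+E'X)\le RES.\tag{3.4}$$

In particular $E_k>0$ for all $k$. We measure errors by the following quantity.

**Definition 3.3.** The *scale* $\sigma(E)$ of a matrix $E>0$ is the unique $\lambda>0$ such that $\rho(R^{[\lambda]}ES^{[\lambda]})=\lambda$. We write $\sigma_k=\sigma(E_k)$.

The left side is continuous and nonincreasing in $\lambda$, and it is at least $\rho(E)>0$. So the scale is well defined. It is monotone in $E$. Estimating each term of the matrix product separately gives

$$R^{[\lambda]}ES^{[\lambda]}\le n^2\sup_{t,s\ge0}(1+\lambda)^{-t-s}R^tES^s.\tag{3.5}$$

The scale provides coordinates in which all relevant matrices are bounded. Let $\sigma=\sigma(E)$, let $p$ be a Perron vector of $R^{[\sigma]}ES^{[\sigma]}$, and put $q=S^{[\sigma]}p$. Then $p\le q$ and $Eq\le\sigma p$. By Lemma 2.5, $R^{[\sigma]}p\le np$ and $S^{[\sigma]}q\le nq$.

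Put $D_p=\operatorname{diag}(p)$, $D_q=\operatorname{diag}(q)$ and $J=D_q^{-1}D_p$. To work *in the frame of $E$* means to make the following replacements, keeping the same letters:

- $R$ and $R_X$ become $D_p^{-1}RD_p$ and $D_p^{-1}R_XD_p$;
- $S$ and an iterate $X$ become $D_q^{-1}SD_q$ and $D_q^{-1}XD_q$;
- an error or increment $W$ becomes $D_p^{-1}WD_q$.

In the frame, a product $WW'$ of errors or increments is written $WJW'$. An iterate $X$ with error $W$ satisfies $X=S-JW$ and $R_X=(I+RWJ)^{-1}R$. The trace and spectral radius of the original $W$ are those of $WJ$. By Lemma 2.5,

$$\|E\|\le\sigma,\qquad\|J\|\le1,\qquad\|R^t\|,\|S^t\|\le c(1+\sigma)^{2n}(1+\sigma t)^n.\tag{3.6}$$

**Lemma 3.4.** *There is an integer $k_0$, depending only on $n$, such that $\sigma_{k_0}\le c$.*

*Proof.* Put $F_h=S-G_h$ and $R_h=R_{G_h}$. Then

$$F_{h+1}=R_hF_hS=RF_h(I+RF_h)^{-1}S.$$

Let $\Theta_h=\sum_{l<h}S^lR^{l+1}$ and $\Delta_h=\det(I+\Theta_hS)$. Induction, using $YZ(I+YZ)^{-1}=Y(I+ZY)^{-1}Z$ and $\det(I+YZ)=\det(I+ZY)$, gives

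$$F_h=R^hS(I+\Theta_hS)^{-1}S^h,\qquad\det(I+RF_h)=\Delta_{h+1}/\Delta_h.$$

We have $(I+RF_h)^{-1}=I-R_hF_h$, and $\rho(R_hF_h)<1$ by (3.2). So $\log\det(I+RF_h)=\sum_{j\ge1}\operatorname{tr}\big((R_hF_h)^j\big)/j\ge0$. Hence $\Delta_h$ is positive and nondecreasing.

Since $\Theta_{h+1}=R+S\Theta_hR$, the vector $(1,\Theta_h)$ evolves under a linear map of spectral radius one. The number $\Delta_h$ is a linear function of the $n$th tensor power of this vector. So $\Delta_h$ satisfies a linear recurrence of order $\ell=(n^2+1)^n$ whose characteristic roots lie in the closed unit disc. It follows that $\Delta_\ell\le2^\ell\Delta_{\ell-1}$. Fix $h=\ell-1$, so that $\det(I+RF_h)\le c$.

Put $K=(I-R/2)^{-1}RF_h\ge0$. Then

$$\det(I+K)=\det(I+RF_h)\frac{\det(I-R_h/2)}{\det(I-R/2)}\le c,\qquad(I+K)^{-1}=I-(I-R_h/2)^{-1}R_hF_h.$$

By (3.2), every eigenvalue of $I+K$ has modulus at least $1/2$. Therefore $\rho(K)\le c$.

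Now $F_{h+2n}S^s=R_{h+2n-1}\cdots R_hF_hS^{2n+s}$. Applying Lemma 2.3 to $S^{2n+s}$ gives

$$F_{h+2n}S^s\le c(1+s)^n\sum_{j<2n}R_{h+2n-1}\cdots R_{h+j}F_{h+j}\le c(1+s)^n\sum_{j=1}^{2n}R^jF_h.$$

Multiply by $2^{-t-s}R^t$ and sum over $t$ and $s$. We get $R^{[1]}F_{h+2n}S^{[1]}\le cK$, and so $\sigma(F_{h+2n})\le c$. Since $E_k\le F_k$, we may take $k_0=h+2n$. □

**Lemma 3.5.** *There is an integer $m$, depending only on $n$, such that $\sigma_{k+m}\le\sigma_k/2$ for all $k\ge k_0$.*

*Proof.* Put $\sigma=\sigma_k\le c$ and work in the frame of $E_k$. Let $b\ge1$ be a large number, to be chosen depending only on $n$, and put $h=\lceil b/\sigma\rceil\ge2n$. Constants written $c_b$ may depend on $b$, but those written $c$ do not.

The entries of $\sum_{l\ge k}H_l=E_k$ add up to at most $n\sigma$. So $\|H_l\|\le n\sigma/m$ for some $l\in[k,k+m)$. Put $X=X_{l+1}$ and $E=E_{l+1}$. Iterating (3.3) gives $R^jEX^j\le E$ and $R_X^jES^j\le E$ for all $j$. It also gives

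$$E=R^hEX^h+Y_1=R_X^hES^h+Y_2,\qquad Y_i\ge0,\quad\|Y_i\|\le c_b\sigma/m^2.$$

Put $L=\sum_{j=1}^hR_X^jE$. Applying Lemma 2.3 to $R^{t+h}$ and to $S^{s+h}$, we obtain

$$R^tE\le\frac ch\Big(1+\frac th\Big)^n\sum_{j=1}^hES^j+R^tY_1,\qquad ES^s\le\frac ch\Big(1+\frac sh\Big)^nL+Y_2S^s.$$

Multiply the first inequality by $S^s$, and insert the second with $s+j$ in place of $s$. Since $1/h\le\sigma/b$, this yields

$$R^tES^s\le\sigma(1+\sigma t)^n(1+\sigma s)^n\Big(\frac cbL+\frac{c_b}{m^2}\mathbf 1\mathbf 1^T\Big).$$

By (3.5),

$$\sigma^{-1}R^{[\sigma/2]}ES^{[\sigma/2]}J\le\frac cbLJ+\frac{c_b}{m^2}\mathbf 1\mathbf 1^T.$$

Here $\rho(LJ)<1$ by (3.2), and $\|LJ\|\le c_b$. Fix $b$ with $c/b\le1/4$. The spectral radius is uniformly continuous on bounded sets. So for some $m$ depending only on $n$, the right side has spectral radius at most $1/2$. Then $\sigma_{k+m}\le\sigma(E)\le\sigma/2$. □

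## 4. Convergence Rate for a Singular or Nonsingular M-matrix $-\mathcal D_S$

Lemma 3.5 halves the scale in $m$ steps. We now show that one step suffices, apart from a total loss bounded in terms of $n$. Assumption 3.2 remains in force through Lemma 4.4. Put

$$\tau(E)=\operatorname{tr}(RE),\qquad\varepsilon(\lambda)=\lambda+\sum_\mu\min\Big\{\frac{\lambda}{1-|\mu|},\frac{1-|\mu|}{\lambda}\Big\},$$

where $\mu$ runs over the $2n$ eigenvalues of $R$ and $S$. Write $\tau_k=\tau(E_k)$. By (3.6), $\tau_k\le c\sigma_k$ for $k\ge k_0$.

Call a triple $(A,C,X)$ *admissible* if Assumption 3.2 holds, $0\le X<S$ and $Q(X)\ge0$. Let $X',X''$ be the next two Newton iterates from $X$, and let $E,E',E''$ be the three errors.

The triangular structure in the next proof is an analytic counterpart of an observation of Etessami, Wojtczak and Yannakakis [6]: the nonlinear strongly connected components of the QBD equations do not depend on one another.

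**Lemma 4.1.** *For any sequence of admissible triples with $\sigma=\sigma(E)$ and $\varepsilon(\sigma)\to0$,*

$$\tau(E'')=\tfrac12\tau(E')+o(\sigma),\qquad\sigma(E'')\le2n^2d^2\tau(E'')+o(\sigma).$$

*Proof.* It is enough to show that every such sequence has a subsequence on which both claims hold. Work in the frame of $E$. After passing to a subsequence, Lemma 2.7 applies to $R$ and to $S$. We mark the resulting matrices with subscripts. We may also assume that $J\to J_*$ and that $E'/\sigma$ and $E''/\sigma$ converge.

*Step 1: the limit equation.* By (3.3),

$$E'-RE'S=R(HJH-E'JE')=O(\sigma^2).\tag{4.1}$$

The same holds for $E''$, with $H'=E'-E''$ in place of $H$. Iterating (4.1) gives $E'-R^{dt_0}E'S^{dt_0}=o(\sigma)$, where we take the larger of the two integers $t_0$ from Lemma 2.7. Therefore

$$E'/\sigma\to U_RxV_S,\qquad E''/\sigma\to U_RyV_S,\qquad H'/\sigma\to U_RzV_S$$

for nonnegative matrices $x,y,z$ with $x=y+z$. Each $w\in\{x,y,z\}$ satisfies $P_RwP_S=w$.

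Put $\hat J=V_SJ_*U_R$ and $K=\sum_{t<d}P_S^t\hat JP_R^{t+1}\ge0$. Since $P_R^d$ and $P_S^d$ are identity matrices,

$$P_SKP_R=K,\qquad\sum_{t<d}P_R^{t+1}w\hat JwP_S^t=wKw,\qquad\operatorname{tr}(wK)=d\operatorname{tr}(P_Rw\hat J).$$

In particular $\tau(E')/\sigma\to\operatorname{tr}(xK)/d$ and $\tau(E'')/\sigma\to\operatorname{tr}(yK)/d$.

Iterating (4.1) for $E''$ gives

$$E''-R^dE''S^d=\sum_{t<d}R^{t+1}(H'JH'-E''JE'')S^t.$$

Multiply by $\Pi_R$ on the left and $\Pi_S$ on the right, and divide by $\sigma^2$. By 2) of Lemma 2.7, the limit is

$$yKy=zKz+N_Ry+yN_S.\tag{4.2}$$

*Step 2: the trace is halved.* We have $0\le R_{X'}=R-RE'JR+O(\sigma^2)$ and $0\le X'=S-JE'$. Apply 3) of Lemma 2.7 with $M'=R_{X'}$ and with $M'=X'$. The two matrices $VZU$ are

$$\sum_{t<d}P_R^{t+1}x\hat JP_R^{d-t}=xK,\qquad\sum_{t<d}P_S^t\hat JxP_S^{d-1-t}=Kx.$$

Thus $xK$ and $Kx$ are upper triangular. By nonnegativity, so are $yK$, $zK$ and $Ky$.

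It follows that $N_RyK$ has zero diagonal. The nonnegative matrix $yN_SK$ also has zero diagonal, because its trace is $\operatorname{tr}(N_SKy)=0$. Multiply (4.2) by $K$ on the right and compare diagonal entries. We get $((yK)_{ii})^2=((zK)_{ii})^2$. Hence $\operatorname{tr}(yK)=\frac12\operatorname{tr}(xK)$, which is the first claim.

*Step 3: the trace controls the scale.* Put $F=yK$ and $\zeta=\operatorname{tr}F$. Since $F$ is triangular, $\rho(F)\le\zeta$. Fix $\kappa>2n^2d\zeta$.

By (4.2), $N_Ry\le y(Ky)$ and $yN_S\le(yK)y$. Hence $N_R^iyN_S^j\le F^{i+j}y$ for all $i,j$. For $u,u'\ge0$ it follows that

$$e^{-\kappa(u+u')}e^{uN_R}ye^{u'N_S}\le e^{-\kappa(u+u')}e^{(u+u')F}y\le(I-F/\kappa)^{-1}y.$$

Consider $\sigma^{-1}(1+\kappa\sigma)^{-t-s}R^tE''S^s$, where $t$ and $s$ may vary along the sequence. If $\sigma(t+s)\to\infty$, this tends to zero by (3.6). If $\sigma(t+s)$ is bounded, Lemma 2.7 shows that every limit point has the form

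$$e^{-\kappa d(u+u')}U_RP_R^ie^{uN_R}ye^{u'N_S}P_S^jV_S,\qquad0\le i,j<d.$$

Put $\Sigma_R=\sum_{i<d}P_R^i$ and $\Sigma_S=\sum_{j<d}P_S^j$. By (3.5), the matrices $\sigma^{-1}R^{[\kappa\sigma]}E''S^{[\kappa\sigma]}J$ are bounded, and each of their limit points is at most

$$n^2U_R\Sigma_R(I-F/\kappa)^{-1}y\Sigma_SV_SJ_*.$$

Since $\Sigma_S\hat J\Sigma_R=K\Sigma_R$, this matrix has the same spectral radius as $n^2(I-F/\kappa)^{-1}F\Sigma_R$. The relations $P_RyP_S=y$ and $P_SKP_R=K$ show that $F$ commutes with $P_R$. So this spectral radius is at most $2n^2d\zeta<\kappa$. Therefore $\sigma(E'')\le\kappa\sigma$ eventually. Since $\zeta=d\lim\tau(E'')/\sigma$, the second claim follows. □

**Lemma 4.2.** *There are $c_1>0$ and $\theta\in(0,1]$, depending only on $n$, such that for $k\ge k_0$ and $\eta_k=c_1\varepsilon(\sigma_k)^\theta$,*

$$\tau_{k+2}\le\tfrac12\tau_{k+1}+\eta_k\sigma_k,\qquad\sigma_{k+2}\le c_1\tau_{k+2}+\eta_k\sigma_k.$$

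*Proof.* We replace the scale by a semialgebraic quantity. Let $\tilde\sigma(E)$ be the infimum of the numbers $\lambda\in(0,1]$ with $\rho(R^{\langle\lambda\rangle}ES^{\langle\lambda\rangle})\le\lambda$, or $1$ if there are none. By 3) of Lemma 2.5, $\tilde\sigma(E)$ and $\min\{\sigma(E),1\}$ agree up to a factor $c$. Changing $\lambda$ by a factor $c$ changes $\varepsilon(\lambda)$ by at most that factor.

Let $\omega(x)$ be the supremum of

$$\frac{\max\{0,\ \tau(E'')-\frac12\tau(E'),\ \tilde\sigma(E'')-c_2\tau(E'')\}}{\tilde\sigma(E)}$$

over all admissible triples of order $n$ with $\varepsilon(\tilde\sigma(E))\le x$. An empty supremum is taken to be zero. For a suitable $c_2=c_2(n)$, Lemma 4.1 shows that $\omega(x)\to0$ as $x\downarrow0$.

The minimal solvent, the Newton steps, the eigenvalues and the matrices $M^{\langle\lambda\rangle}$ are all defined by first-order formulas. Hence so is $\omega$. Theorem 2.2 gives $\omega(x)\le cx^\theta$ for $x\le1/c$.

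This proves the lemma when $\varepsilon(\sigma_k)\le1/c$. Otherwise it holds for large $c_1$, because $\tau_{k+2}\le c\sigma_k$ and $\sigma_{k+2}\le\sigma_k$. □

**Theorem 4.3.** *Under Assumption 3.2, $\sigma_k\le c2^{-k}$ for all $k\ge k_0$.*

*Proof.* By Lemma 3.5, an interval $(x/2,x]$ contains $\sigma_k$ for at most $c$ indices $k\ge k_0$. Also $\sigma_k\le c$. So for each of the $2n+1$ terms of $\varepsilon(\sigma_k)$, the sum over $k$ of its $\theta$th power is bounded by geometric series, independently of the eigenvalues. Hence $\sum_{k\ge k_0}\eta_k\le c$.

Put $u_k=\max_{k_0\le j\le k}2^j\max\{c_1\tau_j,\sigma_j\}$. Then $u_{k_0+1}\le c$. Lemma 4.2 gives $u_{k+2}\le(1+4(c_1+1)\eta_k)u_{k+1}$. Therefore $u_k\le c$ for all $k$. □

The next lemma converts spectral information into elementwise bounds. For fixed $k$ and $1\le h\le\infty$, put

$$\beta_h(W,W')=\sum_{0\le t<h}R_{X_k}^{t+1}WW'X_k^t,\qquad\mathcal K_{k,h}W=\beta_h(E_k,W)+\beta_h(W,E_k).$$

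We set $G_\infty=S$.

**Lemma 4.4.** *There is $c_3\ge1$, depending only on $n$, such that if $\delta=\rho(\mathcal K_{k,h})\le1/2$, then*

$$G_h-X_{k+n^2+m}\le(c_3\delta)^{2^m}E_k\qquad(m\ge0).$$

*Proof.* Write $X,E,H,\mathcal K$ for $X_k,E_k,H_k,\mathcal K_{k,h}$. By (3.4), $E=H+\beta_\infty(E,E)$. So the equation

$$W=H+\beta_h(W,W)\tag{4.3}$$

has a minimal nonnegative solution $W_*\le E$.

We first show that $G_h\le X+W_*$. For finite $l\le h$, put

$$Y_l=\sum_{t<l}R_X^t(I-AX)^{-1}\big(Q(X)+AW_*^2\big)X^t\le H+\beta_h(W_*,W_*)=W_*.$$

For $l<h$ we have $(I-AX)Y_{l+1}=Q(X)+AW_*^2+AY_lX$. Therefore

$$C+A(X+Y_l)(X+Y_{l+1})\le X+Y_{l+1}.$$

By induction, $G_l\le X+Y_l\le X+W_*$. For $h=\infty$, let $l\to\infty$.

Next, let $Z_m$ be the Newton iterates for (4.3). Thus $Z_0=0$ and

$$Z_{m+1}=H+\beta_h(Z_m,Z_{m+1})+\beta_h(Z_{m+1}-Z_m,Z_m).\tag{4.4}$$

As in Lemma 3.1, $0\le Z_m\le Z_{m+1}\le W_*$. The operator $\mathcal K_m=\beta_h(Z_m,\cdot)+\beta_h(\cdot,Z_m)$ is at most $\mathcal K$, so $0\le(I-\mathcal K_m)^{-1}\le(I-\mathcal K)^{-1}$.

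The matrices $W_m=X_{k+m}-X$ are the Newton iterates for (4.3) with $h=\infty$. Suppose $Z_m\le W_m$. Then

$$\begin{aligned}W_{m+1}&\ge H+\beta_\infty(W_{m+1},W_{m+1})-\beta_\infty(W_{m+1}-Z_m,W_{m+1}-Z_m)\\&\ge H+\beta_h(Z_m,W_{m+1})+\beta_h(W_{m+1}-Z_m,Z_m).\end{aligned}$$

Subtracting (4.4) gives $(I-\mathcal K_m)(W_{m+1}-Z_{m+1})\ge0$. Hence $Z_m\le W_m$ for all $m$, and

$$G_h-X_{k+m}\le D_m:=W_*-Z_m.$$

It remains to estimate $D_m$. Use the norm $|W|=\max_{i,j}|W_{ij}|/E_{ij}$. Since $\beta_h(E,E)\le E$, the operator $\mathcal K$ has norm at most 2. By (2.1), $|(I-\mathcal K)^{-1}|\le c_4$ for some $c_4=c_4(n)\ge1$, and $|\mathcal K^{n^2}|\le c\delta$. We have

$$D_{m+1}=(I-\mathcal K_m)^{-1}\beta_h(D_m,D_m).$$

This gives both $D_{m+1}\le(I-\mathcal K)^{-1}\mathcal KD_m$ and $|D_{m+1}|\le c_4|D_m|^2$. The first inequality yields $c_4|D_{n^2}|\le c_3\delta$. The second then yields $|D_{n^2+m}|\le(c_3\delta)^{2^m}$. □

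We can now prove the main theorem.

**Theorem 4.5.** *For each $n$ there is an integer $c_n\ge0$ with the following property. Let (1.1) be any equation of order $n$ satisfying Assumption 1.1.*

1) *For all integers $k,m\ge0$,*
$$0\le S-X_{k+m+c_n}\le(S-G_{2^k})+2^{-2^m}(S-X_k).$$

*Suppose also that $AS+B$ is nonsingular, and put $R=-(AS+B)^{-1}A$ and $\gamma=\rho(R)\rho(S)$. Then $R\ge0$ and $\gamma\le1$, with $\gamma=1$ exactly when $\mathcal D_S$ is singular. For all $k\ge0$:*

2) $\operatorname{tr}\big(R(S-X_{k+c_n})\big)\le2^{-k}$;
3) $S-X_{k+c_n}\le2\gamma^{2^k}S$.

*Proof.* Each inequality remains true when $c_n$ is increased. Suppose first that Assumption 3.2 holds. Part 2) follows from Theorem 4.3 and $\tau_k\le c\sigma_k$.

Define the operators

$$\mathcal TW=RWS,\qquad\mathcal M_{j,h}W=\sum_{t<h}R^{t+1}(E_jW+WE_j)S^t.$$

Then $\rho(\mathcal T)=\gamma<1$, and

$$\mathcal K_{j,h}\le\mathcal M_{j,h},\qquad\mathcal K_{j,\infty}\le(I-\mathcal T^h)^{-1}\mathcal M_{j,h}.\tag{4.5}$$

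Let $j\ge k_0$ and $h\le2^j$. In the frame of $E_j$, (3.6) and Theorem 4.3 give

$$\|\mathcal T^h\|\le c,\qquad\|\mathcal M_{j,h}\|\le ch2^{-j}.\tag{4.6}$$

For 1), take $h=2^k$ and $j=k+c$, with the integer $c$ so large that $c_3\rho(\mathcal K_{j,h})\le1/2$. Apply Lemma 4.4 and use $E_j\le E_k$.

For 3), suppose first that $\gamma\le1/2$, and work in the frame of $E_{k_0}$. There $\|\mathcal T\|\le c$. Put $j=k_0+n^2$. By (3.4) and (2.1),

$$\|E_j\|\le\|\mathcal T^{n^2}E_{k_0}\|\le c\gamma.$$

Now (4.5) with $h=1$ and (2.1) give $\rho(\mathcal K_{j,\infty})\le c\gamma$. So there is $\gamma_0=\gamma_0(n)\in(0,1/4]$ such that $c_3\rho(\mathcal K_{j,\infty})\le\gamma^{1/2}$ whenever $\gamma\le\gamma_0$. For these $\gamma$, Lemma 4.4 gives $E_{j+n^2+1+k}\le\gamma^{2^k}S$.

If $\gamma>\gamma_0$, let $h$ be the least integer with $\gamma^h\le1/2$. Then $\gamma^h\ge\gamma_0/2$. By (4.5), (4.6) and (2.1), there is an index $j$ with $2^j\le ch$ and $c_3\rho(\mathcal K_{j,\infty})\le1/2$. Lemma 4.4 gives

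$$E_i\le2\cdot2^{-2^{i-j-n^2}}S$$

for $i\ge j+n^2$. For smaller $i$ the same bound holds because $E_i\le S$. Since $2^j\le ch$ and $2^{-1/h}\le\gamma^{1/c}$, we obtain $E_i\le2\gamma^{2^i/c}S$. This proves 3).

Now assume only (3.1). Replace $A$ and $C$ by

$$(1-\eta)A+\delta\mathbf 1\mathbf 1^T,\qquad(1-\eta)C+\delta\mathbf 1\mathbf 1^T,\qquad0<2n\delta<\eta<1.$$

These matrices satisfy Assumption 3.2. By the proof of Lemma 3.1, the entries of $S$, $X_k$ and $G_h$ are convergent power series, with nonnegative coefficients, in the entries of $A$ and $C$. Let $\delta\downarrow0$ and then $\eta\downarrow0$. By dominated and monotone convergence, these matrices tend to those of the original equation. This proves 1).

If $I-AS$ is nonsingular, then $R$ and $\gamma$ converge as well. This gives 2), 3), $R\ge0$ and $\gamma\le1$. Finally, $Q'_S(W)=(AS+B)(W-\mathcal TW)$, and $\gamma$ is the Perron root of $\mathcal T$. So $\mathcal D_S$ is singular exactly when $\gamma=1$. □

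**Remark 4.6.** If $Q(Y)\le0$ for some $Y>0$, as in [13], then $AS+B$ is nonsingular. To see this, take $B=-I$ and suppose $\rho(AS)\ge1$. Since $S\le Y$, we have $\rho(AY)\ge1$. A nonnegative left Perron vector $w$ of $AY$ is then positive, and $\rho(AY)w^TY+w^TC\le w^TY$. This forces $C=0$ and $S=0$, a contradiction.

**Corollary 4.7.** *Let Assumption 1.1 hold.*

1) *If $0<\epsilon\le1/2$ and $S-G_{2^k}\le\epsilon S$, then $S-X_j\le2\epsilon S$ for all $j\ge k+\lceil\log_2\log_2(1/\epsilon)\rceil+c_n$.*
2) *For every seminorm $|\cdot|$ that is monotone on nonnegative matrices,*
$$\sup_{k\ge0}2^k|S-X_k|\le c\sup_{h\ge0}(h+1)|S-G_h|.$$
3) *Let (1.1) come from a QBD process. If a vector $\phi\ge0$ satisfies $(A_{-1}+A_0+A_1)\phi+(A_1-A_{-1})\mathbf 1\le\phi$, then*
$$\|S-X_k\|\le c(1+\|\phi\|)2^{-k}\qquad(k\ge0).$$

*Proof.* Part 1) follows directly from 1) of Theorem 4.5.

For 2), let $b$ be the supremum on the right and put $a_k=2^k|E_k|$. Choose $m=m(n)$ such that $l=m+c_n$ satisfies $2^{-2^m}\le2^{-l-1}$. Then $a_{k+l}\le2^lb+a_k/2$, and $a_k\le2^lb$ for $k<l$. Hence $a_k\le2^{l+1}b$ for all $k$.

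In 3), the level plus the value of $\phi$ at the current phase is a nonnegative supermartingale until level 0 is reached. So the probability of reaching level $h+1$ from level 1 before that time is at most $(1+\|\phi\|)/(h+1)$. This bounds $\|S-G_h\|$, and 2) applies. □

In the singular case of [13], the theorem bounds the asymptotic error constant. The existence of the limit below comes from the cone vector argument of [5]. The new assertion is the bound on its size.

**Corollary 4.8.** *Let Assumption 1.1 hold. Suppose that $-B^{-1}A$ and $-B^{-1}C$ are positive, as they are under [13, Assumption 3.4], and that $\mathcal D_S$ is singular. Then $2^k(S-X_k)$ converges to a positive matrix $N$ with $Q'_S(N)=0$ and $\operatorname{tr}(RN)\le2^{c_n}$.*

*Proof.* Assume (3.1). Then $AS\mathbf 1<\mathbf 1$, so $R$ exists. The matrices $R$ and $S$ are positive and $\gamma=1$. Hence the kernel of $Q'_S$ is spanned by a matrix $N_0>0$.

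If $X_k<S$, then $\rho(R_{X_k})\rho(X_k)<1$. So $-Q'_{X_k}$ has a nonnegative inverse, and $X_{k+1}<S$ by (3.4). The nonnegative operator $(-Q'_{X_k})^{-1}(Q'_S-Q'_{X_k})$ fixes $N_0$ and maps $E_k$ to $2E_{k+1}$. Therefore the smallest ratio $2^k(E_k)_{ij}/(N_0)_{ij}$ is nondecreasing in $k$, and the largest is nonincreasing.

By (3.3), $Q'_S(2^kE_k)=O(2^{-k})$. So every limit point of $2^kE_k$ is a multiple of $N_0$, and the two ratios have the same positive limit. The trace bound follows from 2) of Theorem 4.5. □

## 5. Examples

The following examples are solved exactly. In each of them $B=-I$.

**Example 5.1.** Let $A$ and $C$ be nonnegative with constant row sums $a$ and $1-a$, where $0<a<1/2$. The test problem of [13, Section 5] has this form after multiplication by $(-B)^{-1}$. Here $S\mathbf 1=\mathbf 1$ and $\gamma=a/(1-a)$. The row sums follow the scalar iterations, so

$$(S-X_k)\mathbf 1=(S-G_{2^k-1})\mathbf 1=\frac{(1-\gamma)\gamma^{2^k-1}}{1-\gamma^{2^k}}\mathbf 1.$$

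For $A=C=I/2$ we have $R=S=I$ and $\operatorname{tr}(R(S-X_k))=n2^{-k}$. Thus, in each part of Theorem 4.5, the quantity $2^k$ cannot be replaced by one of larger order of growth.

**Example 5.2.** Let $n\ge2$. Put $A_{i,i+1}=C_{i,i-1}=1/2$ for $2\le i\le n-1$, put $C_{n,n-1}=1$, and let all other entries be zero. Then $S$ has ones on the subdiagonal and zeros elsewhere. The matrix $I-AS$ is nonsingular and $\gamma=0$, so Theorem 4.5 gives $X_{c_n}=S$.

On the other hand, $E_{k+1}\ge AE_k^2$ shows by induction that $(E_k)_{i,i-1}>0$ for $2\le i\le n-k$. Hence $X_{n-2}\ne S$, and therefore $c_n\ge n-1$. We do not know the order of growth of the best constant.

**Example 5.3.** For $0<\delta<1$, let

$$A=\begin{bmatrix}1-\delta&\delta\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

Then $X_2=S$, whereas $(S-G_h)_{12}=(1-\delta)^{h-1}$ for $h\ge1$. Logarithmic reduction needs about $\log_2(1/\delta)$ steps to halve this error. So the comparison in Corollary 4.7 has no converse that is uniform in the coefficients.
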